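\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\Lc}{\mathcal{L}}
\newcommand{\mV}{\mathbb{V}}
\newcommand{\mS}{\mathbb{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf A Short Convergence Proof for Distributed Nesterov Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nesterov momentum speeds up distributed gradient descent at no extra cost in
communication. Ren, Wang and Shi recently stated that their algorithm DNGD-C
converges at the rate $\cO(\sqrt\kappa/k)$ at every agent for smooth convex
objectives, where $\kappa$ is the condition number of the graph. In this paper,
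we give a self-contained proof of this theorem in less than a page. Multiplying
the $k$-th error by $k$ turns the algorithm into a frictionless gradient
iteration in a potential that decreases with time. One use of the basic
inequality for a gradient step then shows that the energy cannot increase. The
resulting constant is explicit, and the solution set need not be compact. In
separate appendices, we also prove their theorems on the continuous-time flow
and on strongly convex objectives.
\end{abstract}

\section{Introduction}

Sensor networks, power grids and decentralized learning systems must often
minimize a sum of functions, each known to a single agent. In distributed
gradient descent (DGD) \cite{NO}, every agent averages its state with those of
its neighbors and takes a local gradient step. Nesterov momentum \cite{NEST} can
be added to this scheme while each agent still sends one vector per iteration.
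Ren, Wang and Shi \cite{RWS} used a continuous-time flow to choose the
coefficients, and stated the following guarantees.

\begin{itemize}
\item[(i)] If the sum is strongly convex, their algorithm DNGD-SC reaches
accuracy $\epsilon$ within $\cO(\sqrt{\kappa/\epsilon}\,\ln\epsilon^{-1})$
iterations \cite[Theorem 1]{RWS}.
\item[(ii)] If the local functions are convex, their algorithm DNGD-C has error
$\cO(\sqrt\kappa/k)$ at every agent \cite[Theorem 3]{RWS}. This matches the rate
of the flow \cite[Theorem 2]{RWS} and improves on the rate $\cO(\log k/k)$ of
D-NG \cite{JXM}.
\end{itemize}

Our main subject is (ii). Its difficulty is that the relative weight of the
consensus term and the objective changes at every step. The usual analysis of
Nesterov's method then leaves a positive remainder. The proof in \cite{RWS}
treats this remainder by a separate induction, which has a gap (see
Remark~\ref{rem:gap}). Analyses of related penalty methods cancel it by further
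computations with the quadratic term.

In this paper, we choose coordinates in which the remainder does not arise. The
contributions are as follows.

\begin{itemize}
\item[(i)] We prove the theorem on DNGD-C for the full range of step sizes, with
a smaller bound and without compactness (Theorem~\ref{thm:c}). In the variable
$u_k=k(x_k-x^\ast)$, the momentum coefficient equals one and the consensus term
no longer depends on $k$. The whole proof is Appendix~\ref{app:c}, which uses
only the elementary facts of Section~\ref{sec:pro}. Table~\ref{tab:1} compares
it with earlier arguments.
\item[(ii)] For completeness, we prove the other two theorems of \cite{RWS},
keeping their numbering. The strongly convex case needs a repair, because the
penalized objective need not be strongly convex (see Remark~\ref{rem:sc}).
Neither result is used for Theorem~\ref{thm:c}.
\end{itemize}

\begin{table}[h]
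\centering
\caption{Proofs of an $\cO(1/k)$ rate with a linearly growing penalty weight.}
\label{tab:1}
\small
\begin{tabular}{p{3.2cm}p{4.5cm}p{7.8cm}}
\toprule
\textbf{Analysis} & \textbf{Iteration} & \textbf{Treatment of the changing weight}\\
\midrule
Li, Fang, Lin \cite{LFL} & penalty method with a different step size &
auxiliary sequences of Lagrange multipliers\\
Tran-Dinh \cite{TD} & proximal step on the objective &
a third sequence, and a remainder cancelled by the parameter rules\\
Malitsky \cite{MAL} & proximal step on the objective &
a third sequence, and two identities for quadratics\\
Ren, Wang, Shi \cite{RWS} & DNGD-C &
two weighted inequalities, and an induction on the remainder\\
This paper & DNGD-C &
the convexity inequality $(k+1)F(\frac{u}{k+1})\le kF(\frac uk)$\\
\bottomrule
\end{tabular}
\end{table}

The rate itself has precedents. It was obtained for closely related methods in
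\cite{LFL,TD,MAL}, and the dependence on the spectral gap was studied in
\cite{LFYL}. The short proofs of Malitsky and Tran-Dinh are the closest to ours,
and we bound the disagreement by the same quadratic inequality as they do. Our
energy is the Lyapunov function of \cite{RWS} written in new variables; what
changes is the proof that it decreases. Rescaling has also been used for
centralized acceleration. Suh, Roh and Ryu \cite{SRR} study the flow of
\cite{SBC} in the dilated coordinates $t^a(X-X^\ast)$, and our substitution is a
discrete form of their idea. Kovalev and Borodich \cite[Section 4.2]{KB} view an
accelerated step as a gradient step on a rescaled function.

\medskip\noindent{\bf Notation.}
Norms and inner products are Euclidean. A function is $L$-smooth if its gradient
is $L$-Lipschitz. Such a function differs from its linearization at $v$,
evaluated at $u$, by at most $\frac L2\|u-v\|^2$. A vector $x\in\mathbb R^{nd}$
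consists of $n$ blocks in $\mathbb R^d$, and is a consensus vector if its blocks
are equal. We write $x^\perp$ for the component of $x$ orthogonal to the
consensus vectors, and $x^{[i]}$ for the consensus vector that repeats the
$i$-th block of $x$.

\section{Problem Definition}
\label{sec:pro}

\subsection{Distributed Optimization}

Each agent $i\in\mV=\{1,\dots,n\}$, $n\ge2$, has an $L$-smooth function
$f_i:\mathbb R^d\to\mathbb R$. The goal is to minimize $f=\sum_if_i$. We denote
the minimum by $f^\ast$ and the set of minimizers by $\mS$. The agents
communicate over a fixed, connected, undirected weighted graph. Its Laplacian
$\mathbf L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. Put
$\kappa=\lambda_n/\lambda_2$ and $\Lc=\mathbf L\otimes\mathbf I_d$. The states
$x_{i,k}$ at iteration $k$ are stacked in a vector $x_k$. Define the $L$-smooth
function
\[
F(\xi_1,\dots,\xi_n)=\sum_{i\in\mV}f_i(\xi_i)-f^\ast,
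\qquad\text{so that}\qquad
F(x_k^{[i]})=f(x_{i,k})-f^\ast .
\]

The algorithms and the flow below commute with a common translation of all
states. We therefore \emph{place a chosen minimizer of $f$ at the origin}. Then
$F(0)=0$, and the blocks of $g:=\nabla F(0)$ sum to zero. Put $G=\|g\|$. For
every $x$ and $i$,
\begin{equation}
\label{eq:basic}
\ip{x}{\Lc x}\ge\lambda_2\|x^\perp\|^2,\qquad
|\ip gx|\le G\|x^\perp\|,\qquad
\|x^{[i]}-x\|\le\sqrt n\,\|x^\perp\|.
\end{equation}
The last inequality holds because the blocks $\xi_j$ of $x$ satisfy
$\sum_j\|\xi_i-\xi_j\|^2\le\sum_{j<l}\|\xi_j-\xi_l\|^2=n\|x^\perp\|^2$.

\subsection{The Gradient Step}

Our only tool is the following standard inequality; see, e.g., \cite{BT,CD}.

\begin{lemma}
\label{lem:step}
Let $P$ be $1$-smooth, $v^+=v-\nabla P(v)$, and
$\ell_v(u)=P(v)+\ip{\nabla P(v)}{u-v}$. Then, for all $u$,
\[
P(v^+)+\tfrac12\|v^+-u\|^2\le\ell_v(u)+\tfrac12\|v-u\|^2 .
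\]
If $P$ is convex, $\ell_v(u)$ may be replaced by $P(u)$.
\end{lemma}

To prove it, add $P(v^+)\le P(v)-\frac12\|\nabla P(v)\|^2$ to the expansion of
$\frac12\|(v-u)-\nabla P(v)\|^2$.

\subsection{Problem of Interest}

Suppose that the momentum coefficient is one, so that the step from
$v=2u_k-u_{k-1}$ produces $u_{k+1}$. For convex $P$, Lemma~\ref{lem:step} with
$u=u_k$ is then the familiar statement that
$P(u_k)+\frac12\|u_k-u_{k-1}\|^2$ does not increase. We aim to deduce the rate of
DNGD-C from this fact. That is done in Section~\ref{sec:c}, which can be read
before Section~\ref{sec:sc}.

\section{Strong Convexity with Constant Coefficients}
\label{sec:sc}

\begin{assumption}
\label{ass:sc}
The sum $f$ is $\mu$-strongly convex for some $\mu>0$. The individual $f_i$ may
be nonconvex.
\end{assumption}

With $y_0=x_0$ and $q=\alpha\sqrt\eta/2$, the algorithm DNGD-SC of \cite{RWS}
reads
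\begin{equation}
\label{eq:SC}
x_{k+1}=y_k-\eta\Lc y_k-\eta\beta\nabla F(y_k),\qquad
y_k=x_k+\frac{1-q}{1+q}(x_k-x_{k-1}).
\end{equation}

\begin{theorem}
\label{thm:sc}
Under Assumption~\ref{ass:sc}, run \eqref{eq:SC} from a consensus vector $x_0$
with
\[
0<\beta\le\frac{\mu\lambda_2}{16n^2L^2},\qquad
\eta=\frac1{\lambda_n+\beta\sqrt nL},\qquad
\alpha=2\sqrt{\min\{\lambda_2,\beta\mu/n\}} .
\]
Put $\Delta=f(x_{1,0})-f^\ast$. Then, for all $i\in\mV$ and $k\ge0$,
\begin{equation}
\label{eq:scbound}
f(x_{i,k})-f^\ast\le3\Delta(1-q)^k+\frac{3\beta G^2}{2\lambda_2}.
\end{equation}
In particular, take positive constants $B_0\ge2\Delta$ and $D\ge3G^2$. If also
$\beta=c_\beta\epsilon$ with a fixed $c_\beta\le\lambda_2/(2D)$, then
$f(x_{i,k})-f^\ast\le\epsilon$ whenever
\[
k>k_0:=\frac{\ln(\epsilon/(2B_0))}{\ln(1-q)}
=\cO\Big(\sqrt\kappa\,\frac{\ln\epsilon^{-1}}{\sqrt\epsilon}\Big).
\]
\end{theorem}

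The proof is in Appendix~\ref{app:sc}. There we also check that the particular
constants of \cite{RWS} are admissible values of $B_0$ and $D$.

\begin{remark}\rm
\label{rem:sc}
The proof in \cite{RWS} applies Nesterov's theorem for strongly convex functions
to $\frac12\ip x{\Lc x}+\beta F(x)$. This function need not be strongly convex.
For $n=2$, $f_1(\xi)=\max\{\xi,0\}^2$ and $f_2(\xi)=\min\{\xi,0\}^2$, it is
constant on the segment $\{(s-1,s+1):|s|\le1\}$. We use only strong convexity
relative to the optimum, an idea from the analysis of EXTRA \cite{EXTRA}. The
small loss in the modulus is absorbed by a negative quadratic term in the
Lyapunov function, of the kind used in \cite{ADR}. \hfill$\square$
\end{remark}

\section{Convexity with Vanishing Coefficients}
\label{sec:c}

\begin{assumption}
\label{ass:c}
Every $f_i$ is convex, and $\mS$ is nonempty.
\end{assumption}

For $x^\ast\in\mS$, let $R(x^\ast)^2=\sum_i\|x_{i,0}-x^\ast\|^2$. We take as the
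origin a point of the closed set $\mS$ at which this quantity is least, and
write $R=\|x_0\|$ for the least value of $R(x^\ast)$. Set
\[
M=\sqrt{R^2+2G^2/\lambda_2},
\]
fix any positive $B\ge\sqrt n\,G+nLM$, and define
\begin{equation}
\label{eq:C}
C(x^\ast)=\frac{B\sqrt{4B^2+2\lambda_2R(x^\ast)^2}}{\lambda_2}
+\frac{R(x^\ast)^2}{2}.
\end{equation}
These constants depend neither on the step size nor on $\lambda_n$.

\subsection{The Flow and Its Frictionless Form}

The flow of \cite{RWS}, with their choice of exponent $p=3-r$, is
\begin{equation}
\label{eq:flow}
\ddot X+\frac rt\dot X+\Lc X+\frac1{t^{3-r}}\nabla F(X)=0,\qquad X(0)=x_0 .
\end{equation}
We consider solutions in $C^1[0,\infty)\cap C^2(0,\infty)$ and need no condition
on $\dot X(0)$. For $r=2$, the substitution $U=tX$ gives
\[
\ddot U+\nabla_U\big[\tfrac12\ip U{\Lc U}+tF(U/t)\big]=0 .
\]
The friction has disappeared. Time enters only through the perspective
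$tF(U/t)$, which is nonincreasing in $t$ because $F$ is convex and $F(0)=0$.
Hence the sum of the kinetic and potential energies is nonincreasing.

\begin{theorem}
\label{thm:flow}
Under Assumption~\ref{ass:c}, every solution of \eqref{eq:flow} with
$r\in[2,3)$ satisfies $f(X_i(t))-f^\ast=\cO(1/t^{3-r})$ for all $i\in\mV$. If
$r=2$, then $f(X_i(t))-f^\ast\le C(x^\ast)/t$ for all $t>0$ and $x^\ast\in\mS$.
\end{theorem}

The proof is in Appendix~\ref{app:flow}.

\subsection{The Discrete-time Algorithm}

With an arbitrary initial state $y_0=x_0$, the algorithm DNGD-C of \cite{RWS}
reads
\begin{equation}
\label{eq:DC}
x_{k+1}=y_k-\eta\Lc y_k-\frac{\sqrt\eta}{k+1}\nabla F(y_k),\qquad
y_k=x_k+\frac{k-1}{k+1}(x_k-x_{k-1}).
\end{equation}
The substitution $u_k=kx_k$ removes the friction here too, with no
discretization error. This gives the main theorem.

\begin{theorem}
\label{thm:c}
Under Assumption~\ref{ass:c}, run \eqref{eq:DC} with
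$0<\eta\le\bar\eta:=\Big(\frac{\sqrt{L^2+4\lambda_n}-L}{2\lambda_n}\Big)^2$.
Then, for all $k\ge1$, $i\in\mV$ and $x^\ast\in\mS$,
\begin{equation}
\label{eq:main}
f(x_{i,k})-f^\ast\le\frac{C(x^\ast)}{k\sqrt\eta}.
\end{equation}
For $\eta=\bar\eta$, the right-hand side is at most
$C(x^\ast)(L+\sqrt{\lambda_2\kappa})/k$, which is $\cO(\sqrt\kappa/k)$ for fixed
$\lambda_2$.
\end{theorem}

The proof is in Appendix~\ref{app:c}. Theorem 3 of \cite{RWS} assumes in
addition that $\mS$ is compact and that the $f_i$ are bounded below. It asserts
\eqref{eq:main}, for some $B>0$, with the larger numerator
$C(x^\ast)+2B^2/\lambda_2+R(x^\ast)^2/2$. It therefore follows from
Theorem~\ref{thm:c}.

\begin{remark}\rm
\label{rem:gap}
The induction in \cite{RWS} claims that
$(k+1)\ip{y_k}{\Lc y_k}\ge k\ip{x_k}{\Lc x_k}$. This can fail. Take $n=2$, $d=1$,
$\lambda_2=5/8$, $f_i(\xi)=\xi^2/8$, $\eta=1$ and $x_0=(1,-1)$. Then
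$x_1=x_0/8$, $x_2=x_0/32$ and $y_2=0$. Our proof needs no comparison of this
kind. \hfill$\square$
\end{remark}

\section{Conclusion}

In this paper, we showed that DNGD-C is a frictionless gradient iteration in a
decreasing potential, seen in shrinking coordinates. Its rate follows from the
boundedness of the energy. The potential part controls the objective and the
disagreement, and the kinetic part keeps the iterates bounded. The energy
estimate uses only that $\Lc$ is symmetric, positive semidefinite and vanishes
at the optimum, so it also applies to other linear constraints.

\appendix

\section{Proof of Theorem \ref{thm:c}}
\label{app:c}

{\bf Step 1: the energy does not increase.}
Put $u_k=kx_k$ and $v_k=(k+1)y_k$. For $k\ge1$, let
\[
P_k(u)=\frac\eta2\ip u{\Lc u}+\sqrt\eta\,kF(u/k).
\]
Multiplying \eqref{eq:DC} by $k+1$ gives
\[
u_{k+1}=v_k-\nabla P_{k+1}(v_k)\quad(k\ge0),\qquad
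v_k=2u_k-u_{k-1}\quad(k\ge1).
\]
The condition $\eta\le\bar\eta$ means $\eta\lambda_n+\sqrt\eta L\le1$, so each
$P_k$ is convex and $1$-smooth. Convexity and $F(0)=0$ give
$F(\frac u{k+1})\le\frac k{k+1}F(\frac uk)$, that is, $P_{k+1}\le P_k$. Thus
Lemma~\ref{lem:step} yields, for $k\ge1$,
\[
P_{k+1}(u_{k+1})+\tfrac12\|u_{k+1}-u_k\|^2
\le P_{k+1}(u_k)+\tfrac12\|v_k-u_k\|^2
\le P_k(u_k)+\tfrac12\|u_k-u_{k-1}\|^2 .
\]
The first inequality also holds for $k=0$. There its right-hand side is $R^2/2$,
since $u_0=0$ and $v_0=x_0$. Hence $2P_k(u_k)+\|u_k-u_{k-1}\|^2\le R^2$ for all
$k\ge1$.

\medskip\noindent
{\bf Step 2: the error at each agent.}
Put $t=k\sqrt\eta$ and $s=t\|x_k^\perp\|$. By Step 1 and \eqref{eq:basic},
\begin{equation}
\label{eq:energy}
\lambda_2s^2+2tF(x_k)+\|u_k-u_{k-1}\|^2\le R^2 .
\end{equation}
In particular, $F(x_k)\le R^2/(2t)$. By convexity,
$2tF(x_k)\ge2t\ip g{x_k}\ge-2Gs\ge-\lambda_2s^2/2-2G^2/\lambda_2$, so
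\eqref{eq:energy} also gives
\[
\tfrac12\lambda_2s^2+\|u_k-u_{k-1}\|^2\le M^2 .
\]
Thus $s\le M\sqrt{2/\lambda_2}$. Summing the increments from $u_0=0$ gives
$\|x_k\|=\|u_k\|/k\le M$, and so $\|\nabla F(x_k^{[i]})\|\le G+\sqrt nLM\le
B/\sqrt n$. By convexity and \eqref{eq:basic},
\[
f(x_{i,k})-f^\ast
\le F(x_k)+\ip{\nabla F(x_k^{[i]})}{x_k^{[i]}-x_k}
\le\frac{R^2}{2t}+\frac{Bs}t
\le\frac1t\Big(\frac{R^2}2+\frac{B\sqrt{4G^2+2\lambda_2R^2}}{\lambda_2}\Big).
\]
Since $G\le B$ and $R\le R(x^\ast)$, this proves \eqref{eq:main}. Finally,
$1/\sqrt{\bar\eta}=\frac12(L+\sqrt{L^2+4\lambda_n})\le L+\sqrt{\lambda_2\kappa}$.
\hfill$\square$

\section{Proof of Theorem \ref{thm:flow}}
\label{app:flow}

We use the Lyapunov function of \cite{RWS},
\[
V=\tfrac12t^2\ip X{\Lc X}+t^{r-1}F(X)+\tfrac12\|Z\|^2,\qquad
Z=t\dot X+(r-1)X .
\]
By \eqref{eq:flow}, $\dot Z=-t\Lc X-t^{r-2}\nabla F(X)$. Hence, by convexity,
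\[
\dot V=(2-r)t\ip X{\Lc X}+(r-1)t^{r-2}\big(F(X)-\ip{\nabla F(X)}X\big)\le0,
\]
and $V(t)\le V(0)=(r-1)^2R^2/2$.

For $r=2$, we have $Z=\dot U$ with $U=tX$. We thus obtain \eqref{eq:energy} with
$X(t)$ and $\dot U(t)$ in place of $x_k$ and $u_k-u_{k-1}$. Step 2 of
Appendix~\ref{app:c}, with the sum of increments replaced by the integral of
$\dot U$, gives the bound $C(x^\ast)/t$.

For general $r$ and $t\ge1$, put $\tau=t^{3-r}\le t^{r-1}$. Dividing
$V\le2R^2$ by $t^{r-1}$ gives
\[
\tfrac12\lambda_2\tau\|X^\perp\|^2+F(X)\le2R^2/\tau .
\]
Since $F(X)\ge-G\|X^\perp\|$, the quantity $\tau\|X^\perp\|$ is bounded.
Therefore $H:=F-\ip g\cdot$ satisfies $H(X)=\cO(1/\tau)$. The function $H$ is
nonnegative and $L$-smooth, so a gradient step of size $1/L$ shows that
$\|\nabla H\|^2\le2LH$. With $e=X^{[i]}-X$, which is $\cO(1/\tau)$ by
\eqref{eq:basic}, we conclude that
\[
f(X_i)-f^\ast=H(X+e)\le H(X)+\sqrt{2LH(X)}\,\|e\|+\tfrac L2\|e\|^2
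\le2H(X)+L\|e\|^2=\cO(1/\tau).
\]
This completes the proof. \hfill$\square$

\section{Proof of Theorem \ref{thm:sc}}
\label{app:sc}

Put $m=\mu/n\le L$ and $\rho=1-q$. The hypothesis on $\beta$ gives
$\beta m\le\lambda_2$, so $q^2=\eta\beta m\le\beta m/\lambda_2$. Thus
\begin{equation}
\label{eq:par}
\frac{\lambda_2}\beta\ge\frac{16nL^2}m\ge\frac{32L^2}m,\qquad
q\le\frac m{4L}\le\frac14,\qquad
\eta\beta L=\frac{q^2L}m\le\frac q4 .
\end{equation}
The function $P(x)=\frac\eta2\ip x{\Lc x}+\eta\beta F(x)$ is $1$-smooth, and
$x_{k+1}=y_k-\nabla P(y_k)$. The restriction of $F$ to consensus vectors is
$m$-strongly convex and has its minimum at $0$.

\medskip\noindent
{\bf Step 1: two bounds on the linearization of $P$.}
For all $x$ and $y$,
\begin{equation}
\label{eq:lin}
2\ell_y(x)\le2P(x)+\tfrac q4\|y-x\|^2,\qquad
2\ell_y(0)\le-\tfrac{29}{30}q^2\|y\|^2 .
\end{equation}
The first bound holds because the quadratic part of $P$ is convex and the other
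part is $\frac q4$-smooth. For the second, write $y=a+b$ with $b=y^\perp$.
Smoothness, followed by strong convexity between $a$ and $0$, gives
\begin{align*}
F(y)-\ip{\nabla F(y)}y
&\le F(a)-\ip{\nabla F(y)}a+\tfrac L2\|b\|^2\\
&\le F(a)-\ip{\nabla F(a)}a+L\|a\|\|b\|+\tfrac L2\|b\|^2
\le-\tfrac m2\|a\|^2+L\|a\|\|b\|+\tfrac L2\|b\|^2 .
\end{align*}
Using $2L\|a\|\|b\|\le\frac m{30}\|a\|^2+\frac{30L^2}m\|b\|^2$ and
\eqref{eq:par}, we obtain
\[
\frac{2\ell_y(0)}{\eta\beta}
\le-\frac{29m}{30}\|a\|^2+\Big(\frac{30L^2}m+L-\frac{\lambda_2}\beta\Big)\|b\|^2
\le-\frac{29m}{30}\|y\|^2 .
\]

\medskip\noindent
{\bf Step 2: contraction.}
Set $x_{-1}=x_0$, $z_k=x_k-\rho x_{k-1}$ and
\[
W_k=2P(x_k)+\|z_k\|^2-\tfrac{q^2}{15}\|x_{k-1}\|^2 .
\]
Fix $k\ge0$ and write $y=y_k$, $w=y_k-x_k$. By \eqref{eq:SC},
$x_{k-1}=y-2w/\rho$ and $z_k=qy+w$. Hence
\[
\|y-\rho x_k\|^2=\|qy+\rho w\|^2=\rho\|z_k\|^2+q^3\|y\|^2-\rho q\|w\|^2 .
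\]
Apply Lemma~\ref{lem:step} with $u=\rho x_k$. Since
$\ell_y(\rho x_k)=\rho\ell_y(x_k)+q\ell_y(0)$, the bounds \eqref{eq:lin} give
\begin{equation}
\label{eq:contr}
2P(x_{k+1})+\|z_{k+1}\|^2
\le\rho\big(2P(x_k)+\|z_k\|^2\big)+\tfrac{q^3}{30}\|y\|^2-\tfrac34\rho q\|w\|^2 .
\end{equation}
Moreover, $2\ip yw\ge-\frac q2\|y\|^2-\frac2q\|w\|^2$ and $4/\rho\le2/q$, so
\[
\|x_k\|^2-\rho\|x_{k-1}\|^2
=q\|y\|^2+2\ip yw+\big(1-\tfrac4\rho\big)\|w\|^2
\ge\tfrac q2\|y\|^2-\tfrac4q\|w\|^2 .
\]
Multiply this by $q^2/15$ and subtract it from \eqref{eq:contr}. As
$\frac4{15}\le\frac34\rho$, we get $W_{k+1}\le\rho W_k$.

Initially, $W_0\le2\eta\beta\Delta+q^2\|x_0\|^2\le4\eta\beta\Delta$. Also, by the
Cauchy--Schwarz inequality,
\[
\frac{q^2}{15}\|x_{k-1}\|^2=\frac{q^2}{15\rho^2}\|x_k-z_k\|^2
\le\frac{8+q^2}{15\rho^2}\Big(\frac{q^2}8\|x_k\|^2+\|z_k\|^2\Big)
\le\frac{q^2}8\|x_k\|^2+\|z_k\|^2 .
\]
Therefore
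\begin{equation}
\label{eq:Qup}
Q(x_k)\le\frac{W_k}{2\eta\beta}\le2\Delta\rho^k,\qquad\text{where}\quad
Q(x):=F(x)+\frac{\ip x{\Lc x}}{2\beta}-\frac m{16}\|x\|^2 .
\end{equation}

\medskip\noindent
{\bf Step 3: the error at each agent.}
For any $x$, put $c=x^{[i]}$ and $s=\frac Lm\|x-c\|\ge\|x-c\|$. Linearizing $F$
at $c$ and using $\|\nabla F(c)-g\|\le L\|c\|$ gives
\[
F(x)\ge F(c)-G\|x^\perp\|-m\|c\|s-\tfrac m2s^2 .
\]
By \eqref{eq:basic} and \eqref{eq:par}, the quantity
$\frac{\lambda_2}{4\beta}\|x^\perp\|^2$ is at least $4ms^2$. It is also at least
$G\|x^\perp\|-\beta G^2/\lambda_2$. Using these bounds for the two halves of the
consensus term in $Q$, we find
\begin{align*}
Q(x)+\frac{\beta G^2}{\lambda_2}
&\ge F(c)+m\Big(\frac72s^2-\|c\|s-\frac{(\|c\|+s)^2}{16}\Big)\\
&=F(c)-\frac m6\|c\|^2+\frac m{48}\big(165s^2-54\|c\|s+5\|c\|^2\big).
\end{align*}
The last bracket is nonnegative because $54^2<4\cdot165\cdot5$. Since
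$F(c)\ge\frac m2\|c\|^2$, it follows that
\begin{equation}
\label{eq:Qlow}
\tfrac23F(x^{[i]})\le Q(x)+\beta G^2/\lambda_2 .
\end{equation}
Together, \eqref{eq:Qup} and \eqref{eq:Qlow} prove \eqref{eq:scbound}. For
$k>k_0$, the two terms of \eqref{eq:scbound} are at most $3\epsilon/4$ and
$\epsilon/4$. The order of $k_0$ follows from $-\ln(1-q)\ge q$ and
$q^{-2}=\lambda_2\kappa/(mc_\beta\epsilon)+\sqrt nL/m$.

It remains to check the constants of \cite{RWS}. They are
$B_0=2(F(x_0)-\inf F)$ and
$D=2nL^2\sup_\beta\|x_{\rm nc}-x_\beta^\ast\|^2$, where $x_{\rm nc}$ minimizes
$F$ and $x^\ast_\beta$ minimizes $P$. Since $\inf F\le0$, we have
$B_0\ge2\Delta$. Since $Q(x_\beta^\ast)\le P(x_\beta^\ast)/(\eta\beta)\le0$,
inequality \eqref{eq:Qlow} shows that $x^\ast_\beta\to0$ as $\beta\to0$. Hence
\[
D\ge2nL^2\|x_{\rm nc}\|^2\ge2n\|\nabla F(0)-\nabla F(x_{\rm nc})\|^2=2nG^2\ge3G^2 .
\]
This completes the proof. \hfill$\square$

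\end{document}
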